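# The Sample Complexity of Learning from Derivatives in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators often return derivatives along with values, and surrogate models are increasingly trained on both. In this article, we determine how many samples this saves for the standard class of holomorphic maps of infinitely many variables. When the learner does not know which variables matter, this class cannot be learned from values. We show that gradients at random points make it learnable. We then give a single formula for the sample complexity at every derivative order and noise level. The matching lower bound holds even for learners which know the important variables and choose their points adaptively. At any fixed order, derivatives save a factor $\exp\big((c+o(1))\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$, and we find $c$. The saving becomes polynomial when the order is proportional to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and we find its exponent.

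## 1 Introduction

The cost of building a surrogate for a scientific simulator is usually dominated by the cost of the training data. Adjoint solvers and automatic differentiation allow each run to report derivatives as well as a value. *Sobolev training* (Czarnecki et al., 2017) and *derivative-informed operator learning* (O'Leary-Roseberry et al., 2024) fit these additional labels, and often generalize better as a result.

When the input is a function, a single gradient contains infinitely many numbers. Lower bounds which count linear measurements then no longer apply, and it is unclear what the extra labels are worth. In their analysis of derivative-informed operator learning, Luo et al. (2025) bound the approximation error and leave the statistical error open.

We settle this question for the benchmark class $\mathcal H(p)$, $0<p<1$, of holomorphic maps whose variables have $\ell^p$-summable importance. Throughout, we write

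$$
L=\log\frac1\varepsilon,\qquad \gamma=\frac{2p}{2-p},\qquad \beta=\frac1p-1 .
$$

From exact values, accuracy $\varepsilon$ in $L^2$ costs about $\varepsilon^{-\gamma}$ samples if the importance of each variable is known, and is unattainable otherwise (Adcock et al., 2024, 2025). Suppose instead that each label contains the derivatives up to order $r\ge1$, with noise of total variance $\sigma^2$. We prove that the sample complexity is then

$$
\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\exp\Big(\gamma\,\Phi+O\big(\sqrt{rL}\big)\Big),
\qquad
\Phi=\Big(\sqrt L-\sqrt{\tfrac12\beta\, r\log(rL)}\Big)_+^2 . \tag{1}
$$

Our contributions are the following.

1. We construct an estimator attaining (1) from i.i.d. points, with no knowledge of the importance or ordering of the variables.
2. We prove a matching lower bound for randomized, adaptive learners which have this knowledge.
3. For fixed $r$, including ordinary gradient training, we obtain a saving larger than every power of $L$ and identify its leading constant.
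4. For growing $r$, we obtain the exact exponent of $1/\varepsilon$, which without noise falls continuously from $\gamma$ to zero.

## 2 Motivation and Background

We begin with what is known for value labels and for derivative labels. A counting example then explains the form of (1).

### 2.1 Learning from Values

Many parametric PDEs have solution maps that are holomorphic on a region governed by an *anisotropy* sequence $b\in\ell^p$ (Cohen et al., 2011; Chkifa et al., 2015). Adcock et al. (2024) showed that, for the worst known $b$, deterministic methods using $m$ adaptive linear measurements have error at least of order $m^{-1/\gamma}$. They also showed that the error does not tend to zero when $b$ is unknown and unordered. For known or suitably ordered $b$, i.i.d. values attain the rate $m^{-1/\gamma}$ up to logarithms (Adcock et al., 2025).

Hoang et al. (2026) established minimax rates from noisy values for a related holomorphic class. Brugiapaglia et al. (2026) ask for rates in operator learning which track the noise level. Formula (1) supplies these for derivative labels.

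### 2.2 Learning from Derivatives

The closest earlier work is that of Adcock and Sui (2019) on sparse polynomial approximation from gradients. They obtain an error bound in a stronger norm from the same asymptotic number of samples. In fixed dimension, Hall and Yatchew (2007) and Dai and Chien (2017) showed that noisy derivative data can lower the effective dimension of a regression problem. Fisher et al. (2025) give precise asymptotics for Sobolev training of random feature models. None of these results determines the sample complexity of an infinite-dimensional class.

Gradients are also used to discard unimportant inputs. The underlying principle is that the second moment of the gradient has finite trace, and its tail controls the error of ignoring the corresponding directions. See Sobol' and Kucherenko (2009) for coordinates, Constantine et al. (2014) for subspaces, and Kundu and Wycoff (2025) for Hilbert space. The first stage of our estimator applies this principle, but it must reach an accuracy far beyond the Monte Carlo rate.

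### 2.3 The Hardest Interaction Order

The following count is only a guide to the proofs. A multilinear form of order $k$ in $n$ variables has $N\approx n^k$ coefficients. One label reveals about $n^r$ linear equations in them, so about $N^{1-r/k}$ labels should be needed. Holomorphy allows roughly $N=(k^{-\beta k}/\varepsilon)^\gamma$ coefficients of order $k$ to matter at accuracy $\varepsilon$. We therefore expect the logarithm of the sample complexity to be

$$
\gamma\max_{k\ge r}\Big(1-\frac rk\Big)\big(L-\beta k\log k\big).
$$

With values alone, linear functions are already the hardest. With derivatives, the hardest order is about $\sqrt{rL/\log L}$, which diverges as $\varepsilon\to0$. The difficulty in the upper bound is to attain this count at all orders at once, without knowing where the significant coefficients lie.

## 3 Sample Complexity with Derivative Labels

Let $\mathcal U=[-1,1]^{\mathbb N}$ carry the uniform probability measure $\varrho$. Let $\mathcal V\neq\{0\}$ be a real separable Hilbert space with norm $|\cdot|$. We write $\|\cdot\|_q$ for the norm of $L^q(\varrho;\mathcal V)$ and omit $q$ when it is $2$. For $\rho>1$, let $\mathcal E_\rho\subset\mathbb C$ be the open ellipse with foci $\pm1$ and major semi-axis $(\rho+\rho^{-1})/2$. Constants $c,C$ depend only on $p$, and $\varepsilon$ is always below a threshold depending only on $p$.

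**Definition 1.** Let $b\in[0,\infty)^{\mathbb N}$. A map $f:\mathcal U\to\mathcal V$, continuous in the product topology, belongs to $\mathcal H(b)$ if the following holds. Take any finite $S\subset\mathbb N$ and radii $\rho_j>1$ with

$$
\sum_{j\in S}b_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)\le1 . \tag{2}
$$

Then, for any fixed values of the other variables, $f$ extends holomorphically to $\prod_{j\in S}\mathcal E_{\rho_j}$ with norm at most one. We set $\mathcal H(p)=\bigcup_{\|b\|_{\ell^p}\le1}\mathcal H(b)$.

This is the class of Adcock et al. (2024, 2025), except that we complexify only finitely many variables at a time. Our lower bounds use polynomials which belong to either version.

**Definition 2.** A *label of order $r$ and noise level $\sigma$* at $y\in\mathcal U$ is the array

$$
Z_\alpha=\partial^\alpha f(y)+\xi_\alpha,\qquad |\alpha|\le r,
$$

where $\mathbb E[\xi_\alpha\mid y]=0$ and $\sum_\alpha\mathbb E[|\xi_\alpha|^2\mid y]\le\sigma^2$. The noise is drawn afresh for each label, from a law which may depend on $y$ and is unknown to the learner.

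**Definition 3.** A learner *succeeds* on a class if $\|f-\hat f\|\le\varepsilon$ with probability at least $3/4$, for every $f$ in the class and every noise law of level $\sigma$.

- Let $m_r^{\rm pass}(\varepsilon,\sigma)$ be the least number of labels, at i.i.d. points from $\varrho$, with which some learner succeeds on $\mathcal H(p)$.
- Let $m_r^{\rm act}(\varepsilon,\sigma)$ be the supremum over $\|b\|_{\ell^p}\le1$ of the least number of labels with which some learner succeeds on $\mathcal H(b)$. This learner knows $b$, may randomize, and may choose its points adaptively.

Clearly $m_r^{\rm act}\le m_r^{\rm pass}$. As a baseline, we record versions of the lower bounds of Adcock et al. (2024) for this randomized model.

**Proposition 1 (Values alone).** We have $m_0^{\rm act}(\varepsilon,\sigma)\ge c\,(1+\sigma^2/\varepsilon^2)\,\varepsilon^{-\gamma}/L$ and $m_0^{\rm pass}(\varepsilon,\sigma)=\infty$.

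*Proof.* Appendix B.3. ∎

Our main result shows that one derivative closes this gap between the two kinds of learner.

**Theorem 1 (Sample complexity).** For every $p\in(0,1)$ there are $C,\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, all $\sigma\in[0,1]$ and all integers $r\ge1$,

$$
e^{\gamma\Phi-C\sqrt{rL}}
\;\le\;\frac{m_r^{\rm act}(\varepsilon,\sigma)}{1+\sigma^2/\varepsilon^2}
\;\le\;\frac{m_r^{\rm pass}(\varepsilon,\sigma)}{1+\sigma^2/\varepsilon^2}
\;\le\; e^{\gamma\Phi+C\sqrt{rL}},
$$

where $\Phi$ is defined in (1).

*Proof.* Appendix A.5 gives the upper bound, and Appendix B.2 the lower bound. ∎

The lower bound rests on a rigorous form of the count in Section 2.3.

**Lemma 1 (Multilinear forms).** Let $r\ge0$ and $1\le k\le n$, and put $N=\binom nk$ and $d=\sum_{i\le r}\binom ni$. Suppose that $N\ge32$ and

$$
32\cdot3^k\varepsilon^2\log N\le N\,(k!)^2\,(2n^{1/p})^{-2k}. \tag{3}
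$$

Then $m_r^{\rm act}(\varepsilon,\sigma)\ge(1+\sigma^2/\varepsilon^2)\,N/(32\cdot6^kd)$.

*Proof.* Appendix B.1. ∎

## 4 Monte Carlo Estimation of the Coefficients

We now construct the estimator. It first selects finitely many variables, and then repeatedly halves its error using fresh samples.

Let $\Psi_\nu$ be the orthonormal tensor Legendre polynomials, indexed by finitely supported multi-indices $\nu$. Write $f=\sum_\nu c_\nu\Psi_\nu$, and let $c_\nu(g)$ denote the coefficients of another function $g$. Let $S(\nu)$ be the support of $\nu$, and put $|\nu|=\sum_j\nu_j$ and $w_\nu=\prod_j(1+\nu_j)$.

The *shell* $(k,\ell)$ consists of the $\nu$ with $|S(\nu)|=k$ and $|\nu|=\ell$. With it we associate

$$
B=B_{k,\ell}=(e\ell/k)^k,\qquad a=a_{k,\ell}=B^{5/p}\,k^{-\beta k}\,2^{-\ell}.
$$

For the shell $(0,0)$ we take $B=a=k^{-\beta k}=1$ and $(1-r/k)_+=0$. Within a shell, $w_\nu\le(1+\ell/k)^k\le B$, and at most $\binom{\ell-1}{k-1}\le B$ indices share a support.

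With $C_0=9+12/\beta$, define

$$
\ell_*=C_0L,\qquad k_*=\frac{C_0L}{\log L},\qquad
\mathcal F=\{\nu:|S(\nu)|\le k_*,\ |\nu|\le\ell_*\},\qquad
B_*=e^{2\sqrt{k_*\ell_*}}.
$$

Since $\log B\le2\sqrt{k\ell}$, every shell in $\mathcal F$ has $B\le B_*$. Note that $B_*\to\infty$ and $B_*=\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

**Lemma 2 (Coefficient decay).** Let $f\in\mathcal H(p)$. On each shell, $\sum_\nu|c_\nu|^p\le a^p$. Moreover, for a constant $C_1$,

$$
\sum_\nu w_\nu^4|c_\nu|\le C_1,\qquad \sum_{\nu\notin\mathcal F}w_\nu^4|c_\nu|\le\varepsilon^2 .
$$

The Legendre series converges uniformly to $f$ and may be differentiated term by term.

*Proof.* Appendix A.1. ∎

The estimator uses only the mixed derivatives $\partial_T=\prod_{j\in T}\partial_j$ over sets $T$ with $|T|\le r$. We denote their labels by $Z_T$. Put

$$
\omega_T(y)=\prod_{j\in T}\sqrt{1-y_j^2},\qquad D_T=\omega_T\partial_T,\qquad \lambda_{\nu,T}=\prod_{j\in T}\nu_j(\nu_j+1).
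$$

Legendre's equation gives $\mathbb E[D_T\Psi_\nu\, D_T\Psi_{\nu'}]=\lambda_{\nu,T}\mathbf 1\{\nu=\nu'\}$, an orthogonality also used by Adcock and Sui (2019). Since $\sum_T\lambda_{\nu,T}\le w_\nu^2$, the *energy norm* $\|g\|_{(r)}^2=\sum_{|T|\le r}\|D_Tg\|^2$ satisfies

$$
\|g\|^2\le\|g\|_{(r)}^2\le\sum_\nu w_\nu^2|c_\nu(g)|^2 . \tag{4}
$$

The first stage keeps every variable whose observed partial derivative is ever noticeably different from zero.

**Lemma 3 (Screening).** Let $\pi_*=B_*^{-28}(1+\sigma^2/\varepsilon^2)^{-1}$, and draw $m_1=\lceil12L/\pi_*\rceil$ labelled points. Let $J$ be the set of $j$ such that $|Z_{\{j\}}|>\varepsilon^4$ in at least one label. Put

$$
\Omega=\{\nu\in\mathcal F:S(\nu)\subset J\},\qquad f_\Omega=\sum_{\nu\in\Omega}c_\nu\Psi_\nu .
$$

With probability at least $1-2\varepsilon$, we have $|J|\le\varepsilon^{-12}$ and $\|f-f_\Omega\|_{(r)}\le\varepsilon/4$.

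*Proof.* Appendix A.2. ∎

In the second stage, each coefficient $c_\nu$ receives one estimate from every $T\subset S(\nu)$ with $|T|\le r$. Up to the weights $w_\nu$, the variances are bounded by numbers depending only on $T$, and these have a bounded sum. Thus few sets $T$ give poor estimates. A coefficient is estimated poorly only when *all* the $r$-subsets of its support are among these few, and the Kruskal–Katona theorem limits how often that occurs.

**Lemma 4 (Thresholding a shell).** Fix a shell $(k,\ell)$, a finite set $I$ of its indices, and $\delta>0$. Suppose that $|z_\nu-c_\nu|\le u_T$ for all $\nu\in I$ and all $T\subset S(\nu)$ with $|T|\le r$, where

$$
\sum_Tu_T^2\le\frac{\delta^2}{B}\Big(\frac\delta a\Big)^{\gamma(1-r/k)_+}. \tag{5}
$$

Define $\tau$ by $\tau^{2-p}a^p=\delta^2$. Set $\hat c_\nu=z_\nu$ if $k\le r$, and $\hat c_\nu=z_\nu\mathbf 1\{|z_\nu|>2\tau\}$ if $k>r$. Then $\sum_{\nu\in I}|\hat c_\nu-c_\nu|^2\le18\delta^2$.

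*Proof.* Appendix A.3. ∎

The learner does not know which sets $T$ are reliable, so we reconcile the estimates through a convex feasibility problem. We also subtract the current fit before averaging, as in the iterated Monte Carlo methods of Wasilkowski and Woźniakowski (2007) and Krieg (2019). Put

$$
Q=\max_{\text{shells in }\mathcal F}B^{17}\Big(\frac{k^{-\beta k}2^{-\ell}}{\varepsilon}\Big)^{\gamma(1-r/k)_+},
\qquad
M=\Big\lceil4(20\ell_*)^4\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)Q\Big\rceil .
$$

**Definition 4.** A *refinement round* takes a polynomial $g$ with indices in $\Omega$ and a number $h\ge\varepsilon$. It draws $n_0=\lceil56L\ell_*\rceil$ blocks of $72M$ fresh labelled points, and proceeds as follows.

1. For each $\nu\in\Omega$ and each $T\subset S(\nu)$ with $|T|\le r$, average
$$
X_{\nu,T}=c_\nu(g)+\frac{D_T\Psi_\nu(y)}{\lambda_{\nu,T}}\big(\omega_T(y)Z_T-D_Tg(y)\big)
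$$
over each block. Around each block average, take the smallest closed ball containing more than half of the block averages. Let $\hat X_{\nu,T}$ be the center of the smallest of these balls.
2. Find $z_\nu\in\mathcal V$ and $t_T\ge0$ such that $\sum_Tt_T^2\le h^2+\sigma^2$ and $|z_\nu-\hat X_{\nu,T}|\le w_\nu t_T/\sqrt M$ for all these pairs. If none exist, return zero.
3. On each shell, form $\hat c_\nu$ as in Lemma 4 with $\delta=h/(20\ell_*B)$. Return $g'=\sum_{\nu\in\Omega}\hat c_\nu\Psi_\nu$.

**Lemma 5 (Error halving).** Suppose that the conclusions of Lemma 3 hold and that $\|f-g\|_{(r)}\le h$. Then $\|f-g'\|_{(r)}\le h/2$ with probability at least $1-\varepsilon$.

*Proof.* Appendix A.4. ∎

## 5 Applications

### 5.1 Derivative-Informed Operator Learning

Consider an operator $\mathcal G$ with random input $u=\bar u+\sum_jy_j\psi_j$, and suppose that $f(y)=\mathcal G(u)$ belongs to $\mathcal H(p)$. Then $\partial_jf=D\mathcal G(u)[\psi_j]$, so labels of order one are the Jacobian data of derivative-informed operator learning.

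**Corollary 1 (Fixed order).** Fix $r\ge1$. As $\varepsilon\to0$, uniformly in $\sigma\in[0,1]$, both sample complexities have the form

$$
\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\,\varepsilon^{-\gamma}\exp\Big(-\big(\gamma\sqrt{2\beta r}+o(1)\big)\sqrt{L\log L}\Big).
$$

*Proof.* For fixed $r$ we have $\Phi=L-\sqrt{2\beta rL\log L}+O(\sqrt L)$. Apply Theorem 1. ∎

By Proposition 1, a learner with Jacobians at random points and no knowledge of $b$ therefore needs fewer labels, in the worst case, than any learner which knows $b$ and queries values adaptively. The ratio exceeds every power of $L$.

### 5.2 Training with High-Order Derivatives

Because Theorem 1 is uniform in $r$, it also shows how many derivatives are needed to change the exponent.

**Corollary 2 (Growing order).** Suppose that $r\ge1$ and $r\log L/L\to A\in[0,\infty)$ as $\varepsilon\to0$. Then both sample complexities have the form

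$$
\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\,\varepsilon^{-\gamma(1-\sqrt{\beta A})_+^2+o(1)} .
$$

*Proof.* Here $\tfrac12r\log(rL)/L\to A$ and $\sqrt{rL}=o(L)$. Apply Theorem 1. ∎

The exponent improves for every $A>0$. Once $A\ge p/(1-p)$, exact labels permit learning from $\varepsilon^{-o(1)}$ samples, and noisy labels give the parametric exponent.

## 6 Discussion

**Summary and Conclusions.** We determined the sample complexity of learning holomorphic maps from derivative labels, up to a factor $e^{O(\sqrt{rL})}$. To this precision, adaptive sampling and knowledge of the anisotropy give no advantage once gradients are observed. The size of the saving is decided by interactions among a slowly growing number of variables.

**Future Work.** Our bounds concern the worst $b$ in the unit ball of $\ell^p$, and the saving for a particular $b$ may be different. We count labelled points, whereas in practice the cost of a label grows with its order. The feasibility problems have size $e^{O(L^2)}$, so a polynomial-time estimator remains to be found. It would also be useful to treat Gaussian inputs, and noise which is bounded in each derivative separately rather than in total.

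## Appendix A: The Upper Bound

In one variable, $\|\Psi_n\|_\infty=\sqrt{2n+1}\le n+1$. The polynomial inequalities of Markov and Bernstein then give

$$
\|\partial^\alpha\Psi_\nu\|_\infty\le w_\nu^{1+2|\alpha|},\qquad
\|D_T\Psi_\nu\|_\infty\le\lambda_{\nu,T}\,w_\nu\quad(T\subset S(\nu)). \tag{6}
$$

Since $\log B=k(1+\log(\ell/k))$, for every $t>0$ there is a constant $C(t)$ such that on all shells

$$
t\log B\le\ell+C(t)\,k. \tag{7}
$$

### A.1 Proof of Lemma 2

We use a Cauchy estimate in the manner of Cohen et al. (2011), keeping track of the size of the support. Clearly $|c_0|\le1$. Let $f\in\mathcal H(b)$ with $\|b\|_{\ell^p}\le1$, and let $S=S(\nu)$ have $k\ge1$ elements.

For $j\in S$ choose $\rho_j=2+1/(kb_j)$. If $b_j=0$, take $\rho_j$ arbitrarily large. The left side of (2) is at most

$$
\tfrac12\sum_{j\in S}b_j(\rho_j-1)\le\tfrac12\|b\|_{\ell^1}+\tfrac12\le1 .
$$

Fix the variables outside $S$, and expand $f$ in Chebyshev polynomials of the remaining ones. By Cauchy's estimate, the coefficient with index $\nu'$ has norm at most $2^k\prod_j\rho_j^{-\nu'_j}$. The inner product of that Chebyshev polynomial with $\Psi_\nu$ has modulus at most one, and vanishes unless $\nu'\ge\nu$. Summing over $\nu'$, using $\rho_j\ge2$, and averaging over the fixed variables gives

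$$
|c_\nu|\le\prod_{j\in S}4\rho_j^{-\nu_j}\le\prod_{j\in S}4kb_j2^{1-\nu_j}=(8k)^k\,2^{-|\nu|}\prod_{j\in S}b_j .
$$

Now $\sum_{|S|=k}\prod_{j\in S}b_j^p\le1/k!\le(e/k)^k$, and $e^k\le B$. Hence on the shell $(k,\ell)$,

$$
\sum_\nu|c_\nu|^p\le B\,(8k)^{pk}\,2^{-p\ell}\,(e/k)^k\le B^5k^{-(1-p)k}2^{-p\ell}=a^p .
$$

The $\ell^1$ norm is at most the $\ell^p$ quasi-norm. By (7), for each $t>0$ the sum of $w_\nu^t|c_\nu|$ over a shell is therefore at most

$$
B^ta\le C_t^{\,k}\,k^{-\beta k}\,2^{-\ell/2},
$$

with $C_t$ depending on $t$ and $p$. This is summable over all shells, and $t=4$ gives $C_1$.

For $t=4$, the shells with $\ell>\ell_*$ contribute at most $C2^{-\ell_*/2}\le C\varepsilon^3$. Those with $k>k_*$ contribute at most $Ck_*^{-\beta k_*/2}\le C\varepsilon^3$, because $k_*\log k_*\ge C_0L/2$. The total is at most $\varepsilon^2$.

Finally, (6) shows that the series and each of its termwise derivatives converge uniformly. The sum equals $f$ almost everywhere, and hence everywhere by continuity. ∎

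### A.2 Proof of Lemma 3

*Step 1: a fourth moment inequality.* We claim that

$$
\|P\|_4^2\le\sum_\nu w_\nu^6|c_\nu(P)|^2 . \tag{8}
$$

First let $P$ be a scalar polynomial in one variable, with Legendre coefficients $p_n$, and put $s=\|P-p_0\|_\infty$. Since $\sum_{n\ge1}(n+1)^{-4}\le1/4$, the Cauchy–Schwarz inequality gives $4s^2\le\sum_{n\ge1}(n+1)^6p_n^2$. As $P-p_0$ has mean zero,

$$
\mathbb EP^4\le p_0^4+6p_0^2s^2+4|p_0|s^3+s^4\le(p_0^2+4s^2)^2 .
$$

This proves (8) in one variable.

We tensorize as in Bonami (1970). Write $P=\sum_nP_n\Psi_n(y_1)$, where the $P_n$ depend on the other variables. The one-variable bound and Minkowski's inequality give

$$
\|P\|_4^2\le\Big\|\sum_n(n+1)^6P_n^2\Big\|_2\le\sum_n(n+1)^6\|P_n\|_4^2,
$$

and induction on the number of variables applies. Minkowski's inequality over an orthonormal basis of $\mathcal V$ gives the vector-valued case. Fatou's lemma extends the bound to infinite series.

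Now suppose that the indices of $P$ lie in $\mathcal F$, so that $\|P\|_4\le B_*^3\|P\|$. The Paley–Zygmund inequality gives $\varrho(|P|\ge\|P\|/2)\ge B_*^{-12}/2$. It follows that

$$
\|P\|\le8B_*^{12}\,\mathbb E\big[|P|\mathbf 1_G\big]\qquad\text{whenever }\varrho(G^c)\le B_*^{-12}/4 . \tag{9}
$$

*Step 2: rarely selected variables have small derivatives.* Write $g_j=\partial_jf=P_j+R_j$, where $P_j=\sum_{\nu\in\mathcal F}c_\nu\partial_j\Psi_\nu$. The indices of $P_j$ lie in $\mathcal F$, because $\mathcal F$ is downward closed. By (6), Lemma 2 and $|S(\nu)|\le w_\nu$,

$$
\sum_j\|g_j\|_\infty\le C_1,\qquad\sum_j\|R_j\|_\infty\le\varepsilon^2 .
$$

Put $\eta=\varepsilon^4$ and

$$
\pi_j(y)=\mathbb P\big(|Z_{\{j\}}|>\eta\mid y\big),\qquad \sigma_j^2(y)=\mathbb E\big[|\xi_{\{j\}}|^2\mid y\big].
$$

Let $\bar\pi_j$ and $\bar\sigma_j^2$ be their means. Since $g_j(y)=\mathbb E[Z_{\{j\}}\mid y]$, the conditional Cauchy–Schwarz inequality gives

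$$
|g_j(y)|\le\eta+\sqrt{\pi_j(y)}\,\big(|g_j(y)|+\sigma_j(y)\big).
$$

On the set $G_j=\{\pi_j\le1/4\}$ we therefore have

$$
|g_j|\le\eta_j+2\sqrt{\pi_j}\,\sigma_j,\qquad \eta_j=\min\{2\eta,\|g_j\|_\infty\}.
$$

Note that $\sum_j\eta_j^2\le2C_1\varepsilon^4$.

Call $j$ *rare* if $\bar\pi_j\le\pi_*$. For rare $j$, Markov's inequality gives $\varrho(G_j^c)\le4\pi_*\le B_*^{-12}/4$. Applying (9) to $P_j$, and then Cauchy–Schwarz, we obtain

$$
\|g_j\|\le9B_*^{12}\big(\eta_j+2\sqrt{\pi_*}\,\bar\sigma_j+\|R_j\|_\infty\big).
$$

We have $\sum_j\bar\sigma_j^2\le\sigma^2$ and $\sqrt{\pi_*}\,\sigma\le\varepsilon B_*^{-14}$. Hence

$$
\Big(\sum_{j\text{ rare}}\|g_j\|^2\Big)^{1/2}\le CB_*^{12}\big(\varepsilon^2+\varepsilon B_*^{-14}\big)\le C\varepsilon B_*^{-2}. \tag{10}
$$

*Step 3: every other variable is selected.* By Markov's inequality,

$$
\sum_j\bar\pi_j\le(C_1^2+\sigma^2)/\eta^2\le C\varepsilon^{-8}.
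$$

Also $1/\pi_*\le\varepsilon^{-2-o(1)}$. Thus at most $\varepsilon^{-11}$ variables are not rare, and each of them is missed with probability at most $e^{-m_1\pi_*}\le\varepsilon^{12}$. Similarly, $\mathbb E|J|\le m_1\sum_j\bar\pi_j\le\varepsilon^{-11}$. With probability at least $1-2\varepsilon$, every $j\notin J$ is therefore rare and $|J|\le\varepsilon^{-12}$.

By orthogonality, $\sum_{\nu:\nu_j\ge1}|c_\nu|^2\le\|D_{\{j\}}f\|^2\le\|g_j\|^2$. On the above event, (4), Lemma 2 and (10) now give

$$
\|f-f_\Omega\|_{(r)}\le\varepsilon^2+B_*\Big(\sum_{j\notin J}\|g_j\|^2\Big)^{1/2}\le\varepsilon^2+\frac{C\varepsilon}{B_*}\le\frac\varepsilon4 .\qquad∎
$$

### A.3 Proof of Lemma 4

Put $U^2=\sum_Tu_T^2$ and $\zeta_\nu=|z_\nu-c_\nu|$. If $k\le r$, take $T=S(\nu)$. Each $T$ is used at most $B$ times, so $\sum_\nu\zeta_\nu^2\le BU^2\le\delta^2$.

Now let $k>r$. We start from the usual analysis of hard thresholding (Donoho and Johnstone, 1994). Suppose that $\zeta_\nu\le\tau$. If the coefficient is kept, then $|c_\nu|>\tau$ and the error is at most $\tau$. If it is discarded, the error is $|c_\nu|\le3\tau$. In both cases the error is at most $3\min\{|c_\nu|,\tau\}$. If instead $\zeta_\nu>\tau$, the error is at most $\zeta_\nu+2\tau\le3\zeta_\nu$. By Lemma 2,

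$$
\sum_\nu|\hat c_\nu-c_\nu|^2\le9\tau^{2-p}a^p+9\sum_{\zeta_\nu>\tau}\zeta_\nu^2 . \tag{11}
$$

The first term equals $9\delta^2$.

For the second term we use the Kruskal–Katona theorem in the form of Lovász (1979, Problem 13.31). It states that a family of $\binom zk$ sets of size $k$, for real $z\ge k$, has at least $\binom zr$ distinct subsets of size $r$. The quantity $\binom zi^{1/i}$ is nonincreasing for $1\le i\le k$, since it is the geometric mean of the decreasing numbers $(z-j+1)/j$, $j\le i$. Consequently, given $n$ sets of size $r$, at most $n^{k/r}$ sets of size $k$ have all their $r$-subsets among them.

Let $n(t)=\#\{T:|T|=r,\ u_T>t\}$, so that $n(t)\le U^2/t^2$. If $\zeta_\nu>t$, then every $r$-subset $T$ of $S(\nu)$ has $u_T>t$. Thus $\#\{\nu:\zeta_\nu>t\}\le B\,n(t)^{k/r}$, and

$$
\begin{aligned}
\sum_{\zeta_\nu>\tau}\zeta_\nu^2
&=\int_0^\infty\#\{\nu:\zeta_\nu>\max(t,\tau)\}\,2t\,dt\\
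&\le B\,n(\tau)^{k/r-1}\int_0^\infty n(t)\,2t\,dt
\;\le\; B\tau^2\Big(\frac{U^2}{\tau^2}\Big)^{k/r}.
\end{aligned}
$$

Put $N=\delta^2/\tau^2=(a/\delta)^\gamma$. Condition (5) says that $U^2/\tau^2\le N^{r/k}/B$. The last expression is therefore at most $B^{1-k/r}\tau^2N\le\delta^2$. Substituting into (11) completes the proof. ∎

### A.4 Proof of Lemma 5

Condition on $J$ and $g$, and define

$$
e_T^2=\|D_T(f-g)\|^2+\mathbb E|\xi_T|^2,\qquad\text{so that}\qquad\sum_{|T|\le r}e_T^2\le h^2+\sigma^2 .
$$

By orthogonality, $\mathbb EX_{\nu,T}=c_\nu$. By (6) and the conditional centering of the noise, $\mathbb E|X_{\nu,T}-c_\nu|^2\le w_\nu^2e_T^2$.

Step 1 is the median-of-means rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Put $R=w_\nu e_T/(3\sqrt M)$. By Chebyshev's inequality, each block average lies within $R$ of $c_\nu$ with probability at least $7/8$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-n_0/4}$. The selected ball then has radius at most $2R$ and contains one of these averages. Hence

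$$
|\hat X_{\nu,T}-c_\nu|\le3R=w_\nu e_T/\sqrt M . \tag{12}
$$

There are at most $(2|J|+2)^{\ell_*}\le e^{13L\ell_*}$ pairs $(\nu,T)$. So (12) holds for all of them with probability at least $1-\varepsilon$.

On this event, $(z,t)=(c,e)$ is feasible in Step 2. Any feasible point satisfies $|z_\nu-c_\nu|\le w_\nu(e_T+t_T)/\sqrt M$. On a given shell we may thus take $u_T=B(e_T+t_T)/\sqrt M$, for which

$$
\sum_Tu_T^2\le4B^2(h^2+\sigma^2)/M .
$$

With $\delta=h/(20\ell_*B)$, condition (5) holds provided that

$$
M\ge4(20\ell_*)^2B^5\Big(1+\frac{\sigma^2}{h^2}\Big)\Big(\frac{20\ell_*B^{1+5/p}k^{-\beta k}2^{-\ell}}{h}\Big)^{\gamma(1-r/k)_+}.
$$

Our choice of $M$ satisfies this, because $h\ge\varepsilon$, $\gamma\le2$ and $\gamma(1+5/p)\le12$.

There are at most $\ell_*^2$ shells in $\mathcal F$. By (4) and Lemma 4,

$$
\|f_\Omega-g'\|_{(r)}^2\le\sum_{\text{shells}}18B^2\delta^2\le\frac{18h^2}{400}\le\frac{h^2}{16}.
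$$

Since also $\|f-f_\Omega\|_{(r)}\le\varepsilon/4\le h/4$, the result follows. ∎

### A.5 Proof of the Upper Bound in Theorem 1

After screening, start with $g=0$ and $h=C_1$. By (4) and Lemma 2, $\|f\|_{(r)}\le C_1$. Apply refinement rounds, halving $h$ each time, until $h<\varepsilon$. This takes $O(L)$ rounds, so the total failure probability is $O(L\varepsilon)\le1/4$. On success, (4) gives $\|f-g\|\le\varepsilon$. The number of labels is at most

$$
m_1+CLn_0M\le CL^7\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\big(B_*^{28}+Q\big). \tag{13}
$$

It remains to bound $Q$ and $B_*$. Put

$$
x=\sqrt{rL},\qquad\kappa=\beta\log x,\qquad\text{so that}\qquad\Phi=\big(\sqrt L-\sqrt{\kappa r}\big)_+^2 .
$$

For $k\ge r$ we have

$$
\Big(1-\frac rk\Big)(L-\kappa k)=L+\kappa r-\Big(\frac{rL}k+\kappa k\Big)\le\Phi . \tag{14}
$$

When $\kappa r<L$, this is the arithmetic–geometric mean inequality. Otherwise the left side is nonpositive. Also, $\log u\le u$ gives, for any $A\ge0$,

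$$
k\log k-Ak\ge k\log x-e^Ax . \tag{15}
$$

Consider a shell in $\mathcal F$, and let $q$ be the logarithm of its term in $Q$. The shell $(0,0)$ has $q=0$.

If $1\le k\le2r$, then $\log B\le2\sqrt{2r\ell_*}\le Cx$. By (15) with $A=0$, and then (14),

$$
q\le Cx+\gamma(1-r/k)_+(L-\beta k\log k)\le\gamma\Phi+Cx .
$$

If $k>2r$, then $1-r/k\ge1/2$. By (7), there is a constant $A$ such that $34\log B\le\gamma(\ell\log2+\beta Ak)$. Hence (15) and (14) give

$$
q\le\gamma\Big(1-\frac rk\Big)\big(L-\beta(k\log k-Ak)\big)\le\gamma\Phi+Cx .
$$

Thus $\log Q\le\gamma\Phi+Cx$.

Next, $28\log B_*=56C_0L/\sqrt{\log L}$. If $\kappa r\le L/4$, then $\Phi\ge L/4$, so $28\log B_*\le\gamma\Phi$. Suppose instead that $\kappa r>L/4$. Either $r>L$, or $\kappa\le\beta\log L$ and so $r\ge L/(4\beta\log L)$. In both cases $x\ge cL/\sqrt{\log L}$, which gives $28\log B_*\le Cx$.

Substituting these bounds into (13), and using $\log L\le2x$, proves the upper bound. ∎

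## Appendix B: The Lower Bounds

We identify $\mathbb R$ with the span of a unit vector in $\mathcal V$.

### B.1 Proof of Lemma 1

Following Heinrich (1992), we use a Gaussian prior which lies in the class with high probability. Let $b_j=n^{-1/p}$ for $j\le n$, and $b_j=0$ otherwise. For $\theta\in\mathbb R^N$, put

$$
f_\theta(y)=\sum_{S\subset[n],\,|S|=k}\theta_S\prod_{j\in S}y_j,\qquad\text{so that}\qquad\|f_\theta\|^2=3^{-k}|\theta|^2 .
$$

On any polyellipse satisfying (2), we have $\sum_{j\le n}|z_j|\le n+n^{1/p}\le2n^{1/p}$. Hence $|f_\theta(z)|\le\max_S|\theta_S|\,(2n^{1/p})^k/k!$. It follows that $f_\theta\in\mathcal H(b)$ whenever

$$
\max_S|\theta_S|\le\Theta:=k!\,(2n^{1/p})^{-k}.
$$

Draw $\theta\sim\mathcal N(0,s^2I_N)$ with $s^2=8\cdot3^k\varepsilon^2/N$. Condition (3) reads $\Theta^2\ge4s^2\log N$. By the Gaussian tail bound, $f_\theta\in\mathcal H(b)$ with probability at least $1-2/N$.

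Among the derivatives of order at most $r$, only the $d$ mixed derivatives $\partial_Tf_\theta$ with $T\subset[n]$ can be nonzero. Add independent $\mathcal N(0,\sigma^2/d)$ noise to each of these.

Suppose that a learner uses $m\le(1+\sigma^2/\varepsilon^2)N/(32\cdot6^kd)$ labels, and condition on its internal randomness. Its observations are $A\theta$ plus noise, where the $md\times N$ matrix $A$ is determined by the queried points. Each monomial has at most $2^k$ nonzero derivatives, all bounded by one on $\mathcal U$. Thus $\operatorname{tr}(A^\top A)\le mN2^k$.

Each query point is determined by the earlier observations. By induction on the queries, the posterior of $\theta$ is therefore Gaussian, with the same covariance as for the fixed design $A$. For $\sigma>0$ this covariance is

$$
\Sigma=s^2\big(I+s^2d\,\sigma^{-2}A^\top A\big)^{-1}.
$$

For $\sigma=0$ it is $s^2$ times the projector onto $\ker A$. By the rank and trace bounds on $A^\top A$, the number of eigenvalues of $\Sigma$ below $s^2/2$ is at most

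$$
\min\Big\{md,\ \frac{8\cdot6^k\,md\,\varepsilon^2}{\sigma^2}\Big\}\le\frac{16\cdot6^k\,md}{1+\sigma^2/\varepsilon^2}\le\frac N2 .
$$

So at least $N'=\lceil N/2\rceil$ eigenvalues are at least $s^2/2$.

Let $f_{\hat\theta}$ be the orthogonal projection of the learner's output onto $\{f_\theta:\theta\in\mathbb R^N\}$. An error of at most $\varepsilon$ requires $|\hat\theta-\theta|^2\le3^k\varepsilon^2=s^2N/8$. Among balls of a given radius, a Gaussian measure assigns the most mass to the one centered at its mean (Anderson, 1955). The posterior probability of this event is therefore at most

$$
\mathbb P\big(\chi^2_{N'}\le N'/2\big)\le8/N'\le16/N\le1/2,
$$

by Chebyshev's inequality. A successful learner would achieve probability at least $\frac34(1-2/N)>\frac12$, which is a contradiction. ∎

### B.2 Proof of the Lower Bound in Theorem 1

First consider the constant functions $\pm2\varepsilon$, with $\mathcal N(0,\sigma^2)$ noise on the value. A successful learner distinguishes them with probability $3/4$, so $m\ge1$. For $\sigma>0$, Pinsker's inequality also requires $8m\varepsilon^2/\sigma^2\ge1/2$. Hence

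$$
m_r^{\rm act}(\varepsilon,\sigma)\ge(1+\sigma^2/\varepsilon^2)/32 . \tag{16}
$$

With $x$ and $\kappa$ as in Appendix A.5, this proves the lower bound whenever $\Phi\le Cx$.

We may thus assume that $\kappa r<L$. Since $\kappa\ge\frac\beta2\log L$ is large, this implies $r<L$ and $x\le L$. Choose

$$
k=\big\lceil x/\sqrt\kappa\,\big\rceil .
$$

Then $r<k\le x$ and $k\ge5$. We also have $rL/k+\kappa k\le2\sqrt{\kappa rL}+\kappa$ and $\kappa\le\beta x$. The identity in (14) therefore gives

$$
\Big(1-\frac rk\Big)(L-\kappa k)\ge\Phi-\beta x . \tag{17}
$$

Define $R_0$ by $k\log R_0=\gamma(L-\kappa k-4x)$. If $R_0<2$, then $L-\kappa k\le Cx$. In that case (17) gives $\Phi\le Cx$, and (16) suffices. Otherwise, put $R=\lfloor R_0\rfloor\ge2$ and $n=kR$.

We verify the hypotheses of Lemma 1. We have $N\ge R^k\ge32$ and $\log N\le k\log(eR)\le3L$. Since $k!\ge(k/e)^k$, the right side of (3) is at least

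$$
(2e)^{-2k}\,k^{-2\beta k}\,R^{-2k/\gamma}.
$$

So (3) holds provided that

$$
\frac k\gamma\log R\le L-\beta k\log k-k\log(2\sqrt3\,e)-\tfrac12\log(96L).
$$

This follows from the definition of $R_0$, because $\beta k\log k\le\kappa k$, $k\log(2\sqrt3\,e)\le3x$ and $\frac12\log(96L)\le x$.

Finally, $d\le(en/r)^r=R^r(ek/r)^r\le R^re^k$, and $R\ge R_0/2$. Using $k\le x$ and (17),

$$
\log\frac N{32\cdot6^kd}\ge(k-r)\log R_0-Ck\ge\gamma\Big(1-\frac rk\Big)(L-\kappa k)-Cx\ge\gamma\Phi-Cx .
$$

Lemma 1 completes the proof. ∎

### B.3 Proof of Proposition 1

For the first claim, apply Lemma 1 with $r=0$, $k=1$ and $n=\lfloor(768\varepsilon^2L)^{-\gamma/2}\rfloor$. Here $d=1$ and $N=n$. Condition (3) reads $384\varepsilon^2\log n\le n^{-2/\gamma}$, which holds because $\log n\le2L$. Since $n\ge c\,\varepsilon^{-\gamma}/L$, the claim follows.

For the second claim, it suffices to consider exact values. Fix $m$ and put $K=1+2^{1/p}$. Let $j_0$ be uniform on $\{2,\dots,n+1\}$. Let $q$ be an independent random polynomial of degree less than $m$. Its coefficient vector is uniform on a cube, chosen so small that $|q(z)|\le K$ for $|z|\le K$. Then

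$$
f(y)=\frac{y_{j_0}+q(y_1)}{2K}
$$

belongs to $\mathcal H(b)$, where $b_1=b_{j_0}=2^{-1/p}$ and the other entries of $b$ vanish. Targets with different $j_0$ are at distance at least $1/(\sqrt6K)$. For small $\varepsilon$, a successful learner therefore identifies $j_0$ with probability at least $3/4$.

Let $Y_j\in[-1,1]^m$ list the $j$th coordinates of the $m$ sample points. The entries of $Y_1$ are almost surely distinct. Given $Y_1$, the vector $q(Y_1)$ is thus uniform on a nondegenerate parallelepiped $\Pi$. The learner observes the sample points and $v=Y_{j_0}+q(Y_1)$, so the posterior of $j_0$ is uniform on

$$
I=\{2\le j\le n+1:\ Y_j\in v-\Pi\}.
$$

Given $j_0$, $Y_1$, $Y_{j_0}$ and $q$, each other index lies in $I$ independently, with a common probability. This probability is almost surely positive, and its law does not depend on $n$. Hence $|I|\to\infty$ in probability as $n\to\infty$. The probability of identifying $j_0$ is at most $\mathbb E[1/|I|]$, which tends to zero. No finite $m$ therefore suffices. ∎
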